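# Nearly Efficient Score Matching on Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching on a constrained domain needs a weight, and the weight determines its accuracy. We determine how close a weight can come to maximum likelihood for truncated Gaussians. On a bounded convex subset of $\mathbb R^d$, no weight is exactly efficient. However, for every such domain and every Gaussian, there is a convex function whose inverse Hessian has asymptotic Kullback–Leibler risk at most $1+Cd^{-1/8}$ times that of maximum likelihood. On polyhedra with $O(d)$ facets, including orthants, boxes and simplices, a closed-form weight is within a constant factor. It gives divergence $\varepsilon^2$ from $O(d^2/\varepsilon^2+d^2\log^5d)$ observations, without sampling or integration. The constants do not depend on the shape of the domain, the condition number, or the Gaussian mass of the domain. In contrast, the entropic and logarithmic barrier weights have unbounded risk ratio already on a triangle.

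## 1 Introduction

The likelihood of a Gaussian truncated to a convex set involves an integral over that set. Score matching [2] avoids the integral and reduces estimation to a linear system. On a domain with a boundary the objective must be weighted, and many weights have been proposed [3–6].

Shetty, Mahajan and Seelamantula [1] derived weighted objectives from minimum probability flow and studied the weights $D=H_\phi^{-1}$, where $H_\phi$ is the Hessian of a convex function $\phi$. They left open which $\phi$ is best, whether some $\phi$ recovers maximum likelihood, and what can be guaranteed at finite sample size.

Without truncation, score matching for a Gaussian is maximum likelihood. With truncation, there is reason to expect a loss that grows with dimension. The weight must degenerate at the boundary, and in high dimension almost every observation can lie near the boundary. We show that for the right weight the relative loss tends to zero.

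### 1.1 Contributions

Our results concern the truncated Gaussian family. We measure a weight by the ratio $\mathcal R\ge1$ of its asymptotic Kullback–Leibler (KL) risk to that of maximum likelihood.

1. **Near-efficiency on every bounded convex domain.** Taking $\phi$ to be the Legendre transform of the moment map gives $\mathcal R\le1+Cd^{-1/8}$ (Theorem 4.1). The weight may be built from a pilot estimate (Corollary 4.1). No weight gives $\mathcal R=1$ (Proposition 4.1).

2. **A closed-form weight with a finite-sample guarantee.** On a polyhedron with $m$ facets, the logarithmic barrier plus a quadratic estimated from the data gives $\mathcal R\le C(1+m^2/d^2)$ (Theorem 5.1). The corresponding error bound holds from $d^2\operatorname{polylog}d$ observations onwards (Theorem 5.2).

3. **Separation from existing weights.** The entropic and logarithmic barriers used in [1] have unbounded $\mathcal R$ on simplices. The distance weight of [6] loses a factor of order $d$ on the cube (Proposition 6.1).

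The first weight requires solving a Monge–Ampère equation, so Theorem 4.1 describes what is statistically possible. The estimator of Theorem 5.2 runs in polynomial time. All proofs are in the appendices.

## 2 Notation

The letters $c,C$ denote positive universal constants. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|v\|_G^2=v^\top Gv$. The domain $\Omega\subset\mathbb R^d$ is open, convex and non-empty. The model is

$$p_\theta(x)\propto\exp\big(\theta^\top t(x)\big)\mathbf 1_\Omega(x)=\exp\big(\eta^\top x-\tfrac12x^\top Kx\big)\mathbf 1_\Omega(x),\qquad\theta=(\eta,K)\in\mathbb R^r,$$

where $r=d(d+3)/2$. The observations are i.i.d. from $p=p_{\theta^*}$, whose matrix $K$ is positive definite. Expectations are under $p$.

Let $\mathcal Q$ be the space of polynomials of degree at most two, modulo constants. We identify $\theta$ with $\theta^\top t\in\mathcal Q$, and symmetric $r\times r$ matrices with forms on $\mathcal Q$. The Fisher information is $\mathcal I(f)=\operatorname{Var}f$. For a vector field $v$, put $\operatorname{div}_pv=\nabla\cdot v+v^\top\nabla\log p$.

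## 3 Background and Related Work

A *weight* is a locally Lipschitz field $D$ of symmetric positive-definite matrices on $\Omega$. The generalised score matching (GSM) objective is

$$\hat{\mathcal L}_N(\theta)=\tfrac12\theta^\top\Gamma_N\theta+g_N^\top\theta,$$

where $\Gamma_N$ and $g_N$ are the sample averages of $(\nabla t_a^\top D\nabla t_b)_{a,b}$ and $(\nabla\cdot(D\nabla t_a))_a$. Its minimiser is $\hat\theta_N=-\Gamma_N^{-1}g_N$. Define

$$Lf=\operatorname{div}_p(D\nabla f),\qquad\Gamma(f,g)=\mathbb E[\nabla f^\top D\nabla g],\qquad\Sigma(f,g)=\mathbb E[Lf\,Lg],$$

and abbreviate $\Gamma(f)=\Gamma(f,f)$ and $\Sigma(f)=\Sigma(f,f)$. We call $D$ *admissible* if $\Gamma$ and $\Sigma$ are finite on $\mathcal Q$ and boundary terms vanish, meaning that

$$\mathbb E[g\,Lf]=-\Gamma(f,g)\qquad\text{for all }f\in\mathcal Q\text{ and all polynomials }g.\tag{1}$$

We have $\hat\theta_N-\theta^*=-\Gamma_N^{-1}\xi_N$, where $\xi_N$ is the sample average of $Lt$. For admissible $D$, it follows that $\sqrt N(\hat\theta_N-\theta^*)$ is asymptotically $\mathcal N(0,V)$ with $V=\Gamma^{-1}\Sigma\Gamma^{-1}$, as in [1, Section 5]. The limit law of $2N\,\mathrm{KL}(p\,\|\,p_{\hat\theta_N})$ has mean $\operatorname{Tr}(\mathcal IV)$, compared with $r$ for maximum likelihood. The *risk ratio* is therefore

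$$\mathcal R(D)=\frac1r\operatorname{Tr}\big(\mathcal I\,\Gamma^{-1}\Sigma\,\Gamma^{-1}\big).$$

Koehler, Heckett and Risteski [7] and Qin and Risteski [8] bound $V$ using a Poincaré constant and smoothness factors that depend on the model and parameter. For polynomial exponential families, [9] compares score matching with maximum likelihood up to polynomial factors, and [10] gives finite-sample bounds. Nagai and Yano [11] characterise exact efficiency and decompose the excess variance. Our Lemma A.1 is an elementary version of that idea. Stein-type estimators for truncated distributions appear in [12], where near-efficiency is observed numerically in one dimension. We know of no earlier dimension-free comparison with maximum likelihood on general convex domains.

Daskalakis, Gouleakis, Tzamos and Zampetakis [13] learn Gaussians under arbitrary known truncation from $\tilde O(d^2/\varepsilon^2)$ observations, provided that the Gaussian mass of the set is bounded below. Optimal rates for halfspace truncation are studied in [14]. We assume a known convex set and put no condition on its mass.

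**Further related work.** Moment maps come from [15, 16], and Fathi [17] showed that they yield Stein kernels. We use three estimates from recent preprints: the energy bound of Chen and Klartag [18], Letwin's variance bound [19], and the cumulant bound of Bizeul, Klartag and Lehec [20]. Lower bounds on variances of polynomials, of which Lemma A.3 is one, are studied for symmetric measures in [21]. Inequality (5) below is the strong self-concordance of the logarithmic barrier [22]. Adding a quadratic to that barrier is familiar from sampling [23].

## 4 Construction of a Nearly Efficient Weight

Let $\Omega$ be bounded, and let $\bar x$ be the mean of $p_\theta$. By [15, 16], there is a smooth convex $\psi:\mathbb R^d\to\mathbb R$, unique up to translation, with the following properties. The function $e^{-\psi}$ is a probability density, and $\bar x+\nabla\psi$ is a diffeomorphism onto $\Omega$ that pushes this density forward to $p_\theta$. This $\psi$ is the *moment map*. With $\psi^*$ its Legendre transform, set

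$$\phi_\theta(x)=\psi^*(x-\bar x),\qquad\tau_\theta=H_{\phi_\theta}^{-1}.$$

The function $\phi_\theta$ is smooth and convex, so $\tau_\theta$ belongs to the class of weights studied in [1].

**Theorem 4.1 (Near-efficiency).** *For every bounded convex $\Omega\subset\mathbb R^d$ and every $\theta^*$, the weight $\tau_{\theta^*}$ is admissible and*

$$\mathcal R(\tau_{\theta^*})\le1+Cd^{-1/8}.$$

The true parameter need not be known. Any consistent pilot suffices, for example the estimator of [6].

**Corollary 4.1 (Two-step estimator).** *Let $\bar\theta$ be a consistent estimator computed from $\lceil\sqrt N\rceil$ observations. Let $\hat\theta$ be the GSM estimator with weight $\tau_{\bar\theta}$ computed from the others. Then $2N\,\mathrm{KL}(p\,\|\,p_{\hat\theta})=Z_N+o_P(1)$, where $Z_N\ge0$ and*

$$\limsup_{N\to\infty}\mathbb EZ_N\le r\,(1+Cd^{-1/8}).$$

Some excess over $1$ is unavoidable.

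**Proposition 4.1 (No exact efficiency).** *If $\Omega$ is bounded, then $\mathcal R(D)>1$ for every admissible weight $D$, even if $D$ depends on $\theta^*$.*

*Remark 4.1.* The eigenvalues of $\mathcal IV$ are at least $1$ and have average $\mathcal R$. For $\tau_{\theta^*}$, all but a fraction $Cd^{-1/16}$ of them are therefore at most $1+d^{-1/16}$.

*Remark 4.2.* For this weight, $L$ maps a quadratic to a quadratic plus a linear combination of entries of $\tau_{\theta^*}$. In isotropic position those entries have total energy at most $d$, while there are about $d^2/2$ parameters. The difficulty is that truncation can make the Fisher information nearly singular. For example, on the isotropic uniform ball, $\|x\|^2$ has bounded variance although its gradient has mean square $4d$. Lemma A.3 controls the number and severity of such directions.

## 5 Analysis for Polyhedra

Let $\Omega=\{x:s_k(x)>0,\ 1\le k\le m\}$, where $s_k(x)=b_k-a_k^\top x$ and $a_k\neq0$. The domain may be unbounded, and constraints may be redundant. For $S\succ0$, define

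$$\phi_S(x)=\tfrac12x^\top S^{-1}x-\sum_k\log s_k(x),\qquad D_S=H_{\phi_S}^{-1}=\Big(S^{-1}+\sum_k\frac{a_ka_k^\top}{s_k^2}\Big)^{-1}.$$

We require $S$ to approximate the covariance of the observed, truncated distribution:

**(A1)** $\quad\tfrac12\operatorname{Cov}(x)\preceq S\preceq2\operatorname{Cov}(x)$.

The first step bounds the noise of the objective by its curvature.

**Proposition 5.1.** *Under (A1), $D_S$ is admissible and $\Sigma\preceq58\,\Gamma$. Hence $V\preceq58\,\Gamma^{-1}$.*

**Theorem 5.1.** *Under (A1), $\operatorname{Tr}(\mathcal I\Gamma^{-1})\le C(d^2+m^2)$. Consequently,*

$$\mathcal R(D_S)\le C\big(1+m^2/d^2\big).$$

For finite samples, we refine the GSM estimate by preconditioned gradient steps on growing blocks, a standard device (compare [24]). Put $T=\lceil\log_2r\rceil$. From the sample, take disjoint blocks: two of size $\lfloor N/4\rfloor$, and further blocks of sizes $N_i=\lfloor N/(4T)+2^{i-T}N/8\rfloor$ for $1\le i\le T$.

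1. Pair the points of the first block. Let $\hat{\mathcal I}$ be the average of $\frac12(t(x)-t(x'))(t(x)-t(x'))^\top$ over the pairs, and let $S$ be its submatrix for the linear statistics. Use $D_S$ from now on.
2. On the second block, compute the Hessian $\hat\Gamma$ of the GSM objective and its minimiser $\theta_0$.
3. For $i=1,\dots,T$, set $\theta_i=\theta_{i-1}-\hat\Gamma^{-1}\nabla\hat{\mathcal L}^{(i)}(\theta_{i-1})$, where $\hat{\mathcal L}^{(i)}$ is the objective on the block of size $N_i$.
4. Return the projection $\tilde\theta$ of $\theta_T$ onto $\{K\succeq0\}$ in the norm $\|\cdot\|_{\hat{\mathcal I}}$.

If $\hat{\mathcal I}$ or $\hat\Gamma$ is singular, return any parameter.

**Theorem 5.2 (Finite samples).** *Let $0<\delta\le1/2$ and $N\ge Cr\log^5(r/\delta)$. There is an event $\mathcal E$ of probability at least $1-\delta$ such that*

$$\mathbb E\big[\|\tilde\theta-\theta^*\|_{\mathcal I}^2\,\mathbf 1_{\mathcal E}\big]\le\frac{C(d^2+m^2)}N.$$

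*Moreover, let $0<\varepsilon<1$ and $N\ge C\big((d^2+m^2)/\varepsilon^2+d^2\log^5(2d)\big)$. Then $\mathrm{KL}(p\,\|\,p_{\tilde\theta})\le\varepsilon^2$ with probability at least $0.9$.*

*Remark 5.1.* For $m=O(d)$, the error $O(d^2/N)$ has the order of the Cramér–Rao value $r/N$ at every parameter.

## 6 Comparison with Fixed Weights

Both of our weights adapt to the distribution. The usual fixed weights have no comparable guarantee.

**Proposition 6.1.** *Let $d\ge2$.*

*(a) Let $\Omega$ be bounded, and let $D$ be a Lipschitz weight that is admissible at every parameter. Suppose that $D(x)e$ and $D(x')e$ are not parallel for some unit vector $e$ and some $x,x'\in\Omega$ with $e^\top x=e^\top x'$. Then $\sup_{\theta^*}\mathcal R(D)=\infty$.*

*(b) On $(-1,1)^d$, the weight $D=\operatorname{dist}(x,\partial\Omega)\,\mathrm{Id}$ has $\mathcal R(D)\ge cd$ for all $\theta^*$ sufficiently near $0$.*

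Consider the simplex on which $x_1,\dots,x_d$ and $x_0=1-\sum_{i\ge1}x_i$ are positive. The entropic and logarithmic barriers of [1] give

$$\operatorname{diag}(x)-xx^\top\qquad\text{and}\qquad\operatorname{diag}(x^2)-\frac{x^2(x^2)^\top}{\sum_{k=0}^dx_k^2},$$

where $x^2$ is the entrywise square. Both are smooth up to the boundary and annihilate the normal on each facet, so both are admissible. Both satisfy (a) with $e=e_1$.

## 7 Conclusions

For truncated Gaussians on a bounded convex domain, the best weight never equals maximum likelihood in efficiency, but its relative loss vanishes uniformly as the dimension grows. On orthants, boxes and simplices, adding the inverse sample covariance to the Hessian of the logarithmic barrier makes the loss bounded.

We do not claim that the exponent $1/8$ or the dependence on $m$ is sharp, and $\mathcal R$ measures an average over directions rather than the worst one. It remains open whether a cheaply computable weight has bounded risk ratio on every convex domain.

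## Appendix A. Supporting Lemmas

Under $x\mapsto Mx+b$ and $D\mapsto MDM^\top$, the objects $L,\mathcal I,\Gamma,\Sigma$ are unchanged. Both of our weights transform in this way. Except in Appendices C and G, we may therefore assume that $p$ is isotropic: $\mathbb Ex=0$ and $\mathbb Exx^\top=\mathrm{Id}$. The Brascamp–Lieb inequality then gives $K\preceq\mathrm{Id}$. For $f=\frac12x^\top Ax+u^\top x$ with $A$ symmetric, put

$$|f|_\nabla^2=\mathbb E\|\nabla f\|^2=\|A\|^2+\|u\|^2.$$

We use the following known facts about isotropic log-concave vectors. Facts (F1) and (F5) do not need isotropy.

- **(F1)** [25] If $\deg f\le2$, then $\|f\|_{L^q}\le Cq^2\|f\|_{L^1}$ for $q\ge1$. Also $\mathbb E[f^2\mathbf 1_E]\ge c\,\mathbb Ef^2$ whenever $\mathbb P(E)\ge1/2$.
- **(F2)** [19, Theorem 1.2] $\operatorname{Var}(x^\top Mx)\le8\|M\|^2$. In particular, $\mathcal I(f)\le3|f|_\nabla^2$ on $\mathcal Q$.
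- **(F3)** [20, Section 1] The fourth cumulant tensor $\kappa$ satisfies $\|\kappa(u,\cdot,\cdot,\cdot)\|\le C\|u\|$. Hence $\|\kappa\|^2\le Cd$.
- **(F4)** [26] Orthogonal marginals of dimension at most two have density at most $Ce^{-c\|y\|}$.
- **(F5)** (Nazarov–Sodin–Volberg, in the form of [27].) For a Borel set $E$ and $s>1$, let $E_s$ be the union of the segments $I$ with $|E\cap I|>2|I|/(s+1)$. Then $\mathbb P(E_s^c)\le\mathbb P(E^c)^{(s+1)/2}$.

**Lemma A.1.** *Let $D$ be admissible. Choose centred $f_1,\dots,f_r\in\mathcal Q$, orthonormal for $\mathcal I$, with $\Gamma(f_a,f_b)=\lambda_a\delta_{ab}$. Put $h_a=Lf_a+\lambda_af_a$. Then $h_a$ is orthogonal in $L^2(p)$ to all polynomials of degree at most two, and*

$$r\,\mathcal R(D)=\sum_a\frac{\Sigma(f_a)}{\lambda_a^2}=r+\sum_a\frac{\mathbb Eh_a^2}{\lambda_a^2}.$$

*Proof.* By (1), $\mathbb Eh_a=0$ and $\mathbb E[h_af_b]=0$ for all $b$. Hence $\Sigma(f_a)=\lambda_a^2+\mathbb Eh_a^2$. Evaluate the trace defining $\mathcal R$ in this basis. ∎

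The next lemma shows that, after a projection, the gradients of $n$ orthonormal quadratics spread over at least about $\sqrt n$ directions. Both main theorems use it.

**Lemma A.2.** *Let $f_1,\dots,f_n\in\mathcal Q$ be orthonormal for $|\cdot|_\nabla$, and put $\ell=\lfloor\sqrt{n/10}\rfloor+1$. Let $\Lambda\succeq0$ be a $d\times d$ matrix with eigenvalues $\beta_1\ge\dots\ge\beta_d$. There is an orthogonal projection $Q$ such that $G(x)=\sum_aQ\nabla f_a\nabla f_a^\top Q$ satisfies*

$$\frac n4\le\mathbb E\operatorname{Tr}G\le n,\qquad\mathbb E\|G\|^2\le\frac{11n^2}\ell,\qquad\|Q\Lambda Q\|_{\rm op}\le\beta_\ell.$$

*Proof.* Since $n\le r\le2d^2$, we have $\ell\le\min(d,n)$. Write $\nabla f_a=B_a\tilde x$, where $B_a=[A_a\ \ u_a]$ and $\tilde x=(x,1)$. The $B_a$ are orthonormal, so $R=\sum_aB_aB_a^\top$ has trace $n$.

Let $P$ project onto the span of the top $\ell-1$ eigenvectors of $R$ and the top $\ell-1$ eigenvectors of $\Lambda$. Put $Q=\mathrm{Id}-P$. This gives the third claim, and also $\|QRQ\|_{\rm op}\le n/\ell$.

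By symmetry of $A_a$, we have $\|PA_aQ\|=\|QA_aP\|\le\|QB_a\|$. Therefore

$$n\le2\sum_a\|QB_a\|^2+\sum_a\big(\|PA_aP\|^2+\|Pu_a\|^2\big).$$

The map $(A,u)\mapsto(PAP,Pu)$ is an orthogonal projection of rank $\rho(\rho+3)/2$, where $\rho=\operatorname{rank}P\le2(\ell-1)$. The last sum is at most this rank, which is at most $5(\ell-1)^2\le n/2$. Since $\mathbb E\operatorname{Tr}G=\sum_a\|QB_a\|^2$, the first claim follows.

By (F2), $\operatorname{Var}(\tilde x^\top M\tilde x)\le10\|M\|^2$ for every $M$. Hence

$$\mathbb E\|G\|^2=\sum_{a,b}\mathbb E(\tilde x^\top B_a^\top QB_b\tilde x)^2\le\sum_{a,b}\big(\operatorname{Tr}B_a^\top QB_b\big)^2+10\sum_{a,b}\|B_a^\top QB_b\|^2.$$

The Gram matrix of the $QB_a$ lies between $0$ and $\mathrm{Id}$, so the first sum is at most $n\le n^2/\ell$. The second sum equals $\|QRQ\|^2\le n^2/\ell$. ∎

**Lemma A.3.** *Let $\Omega$ be bounded, and let $\mu_1\le\dots\le\mu_r$ be the eigenvalues of $\mathcal I$ relative to $|\cdot|_\nabla^2$. Then $\mu_n\ge cn^{1/4}/d^2$ for all $n$, and $\mu_n\ge1/4$ for $n>Cd$. Consequently,*

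$$\sum_n\mu_n^{-1}\le Cd^{11/4}.$$

*Proof.* Put $w=\min\{1/d,\operatorname{dist}(x,\partial\Omega)\}$ and $z=\nabla w+w\nabla\log p$. We first show that

$$\mathbb P(w\ge c/d)\ge\tfrac12,\qquad\mathbb E\|z\|^4\le C.\tag{2}$$

For a unit vector $u$, (F1) gives $\sup_\Omega u^\top x\ge\frac12\mathbb E|u^\top x|\ge c$. Thus $\Omega$ contains the ball of radius $c$ about the origin. With $s=1/(2d)$, convexity gives $w\ge c/d$ on $(1-s)\Omega$. Log-concavity gives

$$\mathbb P\big((1-s)\Omega\big)=(1-s)^d\int_\Omega p((1-s)x)\,dx\ge(1-s)^d\,\mathbb E\Big(\frac{p(0)}{p(x)}\Big)^s\ge\frac12.$$

The last step uses Jensen's inequality and $\log p(0)\ge\mathbb E\log p(x)$.

Since $w$ is Lipschitz and vanishes on $\partial\Omega$, we have $\mathbb Ez=0$. As $\nabla\log p=\eta-Kx$, this gives $\|\eta\|\,\mathbb Ew\le1+\mathbb E\|x\|/d\le2$. Hence $\|\eta\|\le Cd$ and $\|z\|\le C+\|x\|/d$. This proves (2).

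Apply Lemma A.2, with $\Lambda=0$, to the first $n$ eigenvectors $f_a$, taken centred. Summing the identities $\mathbb E\operatorname{div}_p(wf_aQ\nabla f_a)=0$ gives

$$\mathbb E[w\operatorname{Tr}G]=-\sum_a\mathbb E\big[f_a\big(z^\top Q\nabla f_a+w\operatorname{Tr}(QA_a)\big)\big].$$

The left side is at least $cn/d$, by (2) and (F1) applied to each component of $Q\nabla f_a$. On the right, we have

$$\sum_a\mathbb Ef_a^2\le n\mu_n,\qquad\sum_a\big(\operatorname{Tr}QA_a\big)^2\le d,\qquad\mathbb E[z^\top Gz]\le\big(\mathbb E\|z\|^4\,\mathbb E\|G\|^2\big)^{1/2}\le Cn^{3/4}.$$

By Cauchy–Schwarz, $cn/d\le C(n\mu_n)^{1/2}n^{3/8}$. This is the first claim.

Next, $\operatorname{Var}(x^\top Ax)=2\|A\|^2+\kappa(A,A)$. Viewed as an operator on symmetric matrices, $\kappa$ has at most $Cd$ eigenvalues below $-1$, by (F3). Discard those eigenvectors and impose $u=0$. This leaves a subspace of $\mathcal Q$ of codimension at most $Cd$ on which $\mathcal I(f)\ge\frac14|f|_\nabla^2$. The min–max principle gives the second claim. Finally,

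$$\sum_n\mu_n^{-1}\le Cd^2\sum_{n\le Cd}n^{-1/4}+4r\le Cd^{11/4}.\qquad∎$$

**Lemma A.4.** *On a polyhedron, let $F(x)=\|\nabla f(x)\|_{D_S(x)}$ with $f\in\mathcal Q$. Then $\|F\|_{L^q}\le Cq^2\|F\|_{L^2}$ for all $q\ge1$.*

*Proof.* Normalise $\|F\|_{L^2}=1$ and put $E=\{x\in\Omega:F\le2\}$, so that $\mathbb P(E^c)\le1/4$. Let $y\in\Omega\cap E_s$. Then $y$ lies in a segment $I$ with $|E\cap I|>|I|/s$. After intersecting with $\overline\Omega$, we may assume that $I\subset\overline\Omega$.

Remove a piece of length $|I|/(4s)$ from each end of $I$. What remains of $E\cap I$ contains points $y_1,y_2$ at distance at least $|I|/(2s)$. Each $y_i$ is a convex combination of $y$ and an endpoint of $I$, with weight at least $1/(4s)$ on $y$. Thus $s_k(y_i)\ge s_k(y)/(4s)$ for every $k$, and $D_S(y)\preceq16s^2D_S(y_i)$. It follows that $\|\nabla f(y_i)\|_{D_S(y)}\le8s$.

Since $\nabla f$ is affine, $\nabla f(y)$ is a combination of $\nabla f(y_1)$ and $\nabla f(y_2)$ with coefficients of size at most $2s$. Hence $F(y)\le32s^2$. By (F5), $\mathbb P(F>32s^2)\le2^{-s}$. Integrating this tail proves the claim. ∎

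## Appendix B. Proof of Theorem 4.1

Take $D=\tau=\tau_{\theta^*}$. The domain is bounded, and $-\log p$ is convex with bounded derivatives of all orders. These are the regularity assumptions of [16, 18], so the following facts apply.

- **(M1)** $\operatorname{Tr}\tau\le2\sup_\Omega\|x\|^2$ and $\nabla\cdot\tau+\tau\nabla\log p=-x$. See [16, 17] and [18, (10), (23)].
- **(M2)** $\operatorname{Var}g\le\Gamma(g)$ for smooth $g\in L^2(p)$. See [18, (7)].
- **(M3)** $\sum_{i,j}\Gamma(\tau_{ij})\le d$. In the notation of [18], this sum is $D_2$, and the proof of Theorem 1.5 there shows that $2D_2\le N_2\le2d$.
- **(M4)** There are $\chi_j\in C_c^\infty(\Omega)$ with $0\le\chi_j\le1$, $\chi_j\to1$ almost everywhere and $\Gamma(\chi_j)\to0$. See [18, Lemma A.1].

By (M1), a quadratic $f$ with Hessian $A$ satisfies

$$Lf=\operatorname{Tr}(\tau A)-x^\top\nabla f,\tag{3}$$

which is bounded. Let $g$ be smooth and bounded, with $\Gamma(g)<\infty$. Letting $j\to\infty$ in $\mathbb E[\chi_jg\,Lf]=-\Gamma(f,\chi_jg)$ proves the identity in (1) for this $g$. Hence $\tau$ is admissible, and (1) also holds for $g=\tau_{ij}$.

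Take $f_a,\lambda_a,h_a$ from Lemma A.1, and let $A_a$ be the Hessian of $f_a$. By (M2), $\lambda_a\ge1$. By (3), $h_a-\operatorname{Tr}(\tau A_a)$ is a polynomial of degree at most two, so it is orthogonal to $h_a$. Therefore

$$\mathbb Eh_a^2=\sum_{i,j}(A_a)_{ij}\,\mathbb E[h_a\tau_{ij}].$$

Lemma A.1 and Cauchy–Schwarz give

$$r(\mathcal R-1)\le\Big(\sum_a\|A_a\|^2\Big)^{1/2}\Big(\sum_{i,j}\sum_a\lambda_a^{-4}\big(\mathbb E[h_a\tau_{ij}]\big)^2\Big)^{1/2}.\tag{4}$$

For $g=\tau_{ij}$ we have $\mathbb E[h_ag]=-\Gamma(f_a,g)+\lambda_a\operatorname{Cov}(f_a,g)$. Bessel's inequality, applied once for $\Gamma$ and once for the covariance, gives

$$\sum_a\frac{\Gamma(f_a,g)^2}{\lambda_a}\le\Gamma(g),\qquad\sum_a\operatorname{Cov}(f_a,g)^2\le\operatorname{Var}g\le\Gamma(g).$$

Since $\lambda_a\ge1$, it follows that $\sum_a\lambda_a^{-4}(\mathbb E[h_ag])^2\le4\Gamma(g)$. By (M3), the second factor in (4) is at most $2\sqrt d$.

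The $f_a$ form an orthonormal basis for $\mathcal I$, so $\sum_a\|A_a\|^2\le\sum_a|f_a|_\nabla^2=\sum_n\mu_n^{-1}$. Lemma A.3 now gives

$$r(\mathcal R-1)\le Cd^{11/8}d^{1/2}=Cd^{15/8}.$$

Divide by $r\ge d^2/2$. ∎

### B.1 Proof of Corollary 4.1

Let $\bar\theta$ range over a small compact neighbourhood $U$ of $\theta^*$. Let $L$ and $\bar L$ be the operators for the weight $\tau_{\bar\theta}$ under $p$ and $p_{\bar\theta}$ respectively. With $h=p/p_{\bar\theta}$,

$$Lf=\bar Lf+(\nabla\log h)^\top\tau_{\bar\theta}\nabla f.$$

Applying the extended identity (1) under $p_{\bar\theta}$ to $gh$ shows that $\tau_{\bar\theta}$ is admissible at $\theta^*$.

By (M1), (3) and affine equivariance, $\tau_{\bar\theta}$ and $\bar Lt$ are bounded uniformly over $\Omega\times U$. As $\bar\theta\to\theta^*$, we have $h\to1$ in $C^1(\overline\Omega)$. Hence the matrices $\mathcal I,\Gamma,\Sigma$ for $\tau_{\bar\theta}$ are bounded, and their values under $p$ and under $p_{\bar\theta}$ differ by $o(1)$. By (M2), $\Gamma$ is uniformly positive definite. Theorem 4.1 at $\bar\theta$ therefore gives, at the true parameter,

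$$\limsup_{\bar\theta\to\theta^*}\mathcal R(\tau_{\bar\theta})\le1+Cd^{-1/8}.$$

Condition on a pilot in $U$, and let $\xi$ be the average of $Lt$ over the remaining $N'=N-\lceil\sqrt N\rceil$ points. The uniform bounds and Chebyshev's inequality give $\hat\theta-\theta^*=-\Gamma^{-1}\xi+o_P(N^{-1/2})$. A Taylor expansion of the divergence gives the stated representation, with $Z_N=N\|\Gamma^{-1}\xi\|_{\mathcal I}^2\mathbf 1_{\{\bar\theta\in U\}}$. Finally,

$$\mathbb EZ_N=\frac N{N'}\,r\,\mathbb E\big[\mathcal R(\tau_{\bar\theta})\mathbf 1_{\{\bar\theta\in U\}}\big].$$

The integrand is bounded and $\bar\theta$ is consistent, which proves the claim. ∎

## Appendix C. Proof of Proposition 4.1

Choose coordinates in which $p\propto e^{-\|x\|^2/2}$ on $\Omega$. Suppose that $\mathcal R(D)=1$. By Lemma A.1, $Lf$ agrees almost everywhere with a polynomial of degree at most two for each $f\in\mathcal Q$. Put $b_i=Lx_i$. Then

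$$2D_{ij}=L(x_ix_j)-x_ib_j-x_jb_i,\qquad b=\nabla\cdot D-Dx.$$

Write superscripts for homogeneous parts. The first identity shows that $D$ is a polynomial of degree at most three, with $2D^{(3)}=-xb^{(2)\top}-b^{(2)}x^\top$.

The degree-four part of the second identity is $D^{(3)}x=0$, that is,

$$x\,(x^\top b^{(2)})+b^{(2)}\|x\|^2=0.$$

Taking the inner product with $x$ gives $x^\top b^{(2)}=0$. Hence $b^{(2)}=0$ and $D^{(3)}=0$. The parts of degree three and two then give $D^{(2)}x=0$ and $D^{(1)}x=0$. Thus $D(x)x=Mx$ for the constant symmetric matrix $M=D^{(0)}$.

Since $\Omega$ is bounded, polynomial approximation extends (1) to all $g\in C^1(\mathbb R^d)$. With $f=\|x\|^2/2$, it reads

$$\int_\Omega\nabla\cdot(g\,p\,Mx)\,dx=0.$$

Taking $gp=1$ gives $\operatorname{Tr}M=0$. Taking $gp=x^\top Mx/2$ then gives $\int_\Omega\|Mx\|^2dx=0$. So $D(x)x=0$ throughout $\Omega$, contradicting positive definiteness. ∎

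## Appendix D. Proof of Proposition 5.1

Write $D=D_S$ and $H=D^{-1}=S^{-1}+\sum_kc_kc_k^\top$, where $c_k=a_k/s_k$. By (A1), $D\preceq2\,\mathrm{Id}$ and $K\preceq2H$. Two integrations by parts give, for smooth compactly supported vector fields $v,v'$,

$$\mathbb E[\operatorname{div}_pv\,\operatorname{div}_pv']=\mathbb E\Big[\sum_{i,l}\partial_lv_i\,\partial_iv'_l+v^\top Kv'\Big].\tag{$*$}$$

Every scalar expression estimated below is invariant under linear changes of coordinates. We may therefore estimate it at a given point in coordinates where $H=\mathrm{Id}$ at that point. There $\sum_kc_kc_k^\top\preceq\mathrm{Id}$, and the matrices $\Phi_l=\partial_lH=2\sum_k(c_k)_l\,c_kc_k^\top$ satisfy, for every vector $u$,

$$\sum_l\|\Phi_lu\|^2=4\sum_{k,k'}(c_k^\top u)(c_{k'}^\top u)(c_k^\top c_{k'})^2\le4\sum_k(c_k^\top u)^2\sum_{k'}(c_k^\top c_{k'})^2\le4\|u\|^2.\tag{5}$$

The function $(1+\|x\|^2+\sum_k\log^2s_k)^{1/2}$ has compact sublevel sets in $\Omega$, and its gradient is bounded in the norm $\|\cdot\|_D$. Composing it with cut-offs gives functions $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, $\chi\to1$ pointwise, and $\epsilon:=\sup\|\nabla\chi\|_D\to0$.

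Fix $f\in\mathcal Q$ with Hessian $A$, and put $\mathcal T=\mathbb E\operatorname{Tr}(DADA)<\infty$.

**Step 1: $\mathcal T\le24\,\Gamma(f)$.** Put $W=\chi DAD$, $\omega_j=\operatorname{div}_p(We_j)$ and $\mathcal U=\mathbb E\|\omega\|_H^2$. The product rule gives

$$\mathcal U=\sum_j\mathbb E\big[\operatorname{div}_p(WHe_j)\operatorname{div}_p(We_j)\big]-\mathbb E\sum_{i,l,j}W_{il}\,(\partial_iH_{lj})\,\omega_j.$$

At a point where $H=\mathrm{Id}$,

$$\partial_l(WH)=(\partial_l\chi)A-\chi\Phi_lA,\qquad\partial_lW=(\partial_l\chi)A-\chi(\Phi_lA+A\Phi_l).$$

By (5), these three-index arrays have norms at most $(2+\epsilon)\|A\|$ and $(4+\epsilon)\|A\|$. At the same point, $\operatorname{Tr}(WHWK)\le2\|A\|^2$, and by (5) the last sum in the formula for $\mathcal U$ has size at most $2\|A\|\|\omega\|$. Applying $(*)$ gives

$$\mathcal U\le\big((2+\epsilon)(4+\epsilon)+2\big)\mathcal T+2\sqrt{\mathcal T\mathcal U}.$$

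Since $2\sqrt{\mathcal T\mathcal U}\le2\mathcal T+\mathcal U/2$, we obtain $\mathcal U\le(24+o(1))\mathcal T$. One more integration by parts gives

$$\mathbb E[\chi\operatorname{Tr}(DADA)]=\mathbb E\operatorname{Tr}(WA)=-\mathbb E[\omega^\top\nabla f]\le\sqrt{\mathcal U\,\Gamma(f)}.$$

Letting $\chi\to1$ proves Step 1.

**Step 2: the noise bound.** Take $v=v'=\chi D\nabla f$ in $(*)$. Where $H=\mathrm{Id}$,

$$\partial_lv=(\partial_l\chi)\nabla f+\chi(Ae_l-\Phi_l\nabla f),$$

so the Jacobian of $v$ has norm at most $\|A\|+(2+\epsilon)\|\nabla f\|$. Hence

$$\mathbb E(\operatorname{div}_pv)^2\le2\mathcal T+\big(2(2+\epsilon)^2+2\big)\Gamma(f).$$

As $\operatorname{div}_pv\to Lf$ pointwise, Fatou's lemma and Step 1 give $\Sigma(f)\le58\,\Gamma(f)$. Finally, for a polynomial $g$, dominated convergence in $\mathbb E\operatorname{div}_p(\chi gD\nabla f)=0$ gives (1). ∎

## Appendix E. Proof of Theorem 5.1

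Rescale the constraints so that $\|a_k\|=1$. This leaves $D_S$ unchanged. Let $\Lambda=\sum_ka_ka_k^\top$, whose eigenvalues $\beta_\ell$ sum to $m$. Let $\gamma_1\le\dots\le\gamma_r$ be the eigenvalues of $\Gamma$ relative to $|\cdot|_\nabla^2$. We show that

$$\gamma_n^{-1}\le C\Big(1+\frac{m\beta_\ell}\ell\Big),\qquad\ell=\lfloor\sqrt{n/10}\rfloor+1.\tag{6}$$

If $g$ is affine and $h:\mathbb R\to[0,\infty)$ is measurable, then

$$\mathbb E[g^2h(s_k)]\le C\,\mathbb E[g^2]\int h.\tag{7}$$

Indeed, in suitable orthonormal coordinates, $s_k=b_k+y_1$ and $g=g_0+g_1y_1+g_2y_2$. Then $g^2\le(1+y_1^2+y_2^2)\,\mathbb Eg^2$, and (7) follows from (F4).

Apply Lemma A.2 to $\Lambda$ and the first $n$ eigenvectors $f_a$ of $\Gamma$. Let $Y(x)$ be the $d\times n$ matrix with columns $Q\nabla f_a(x)$, so that $G=YY^\top$. Put

$$\alpha_k=\mathbb E\|Y^\top a_k\|^2,\qquad M=\sum_k\sqrt{\alpha_k}.$$

Then $M^2\le m\,\mathbb E\operatorname{Tr}(G\Lambda)\le mn\beta_\ell$.

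Fix $\rho>0$, and call facet $k$ *near* at $x$ if $s_k(x)\le\rho\sqrt{\alpha_k}$. By (7), the number $\nu(x)$ of near facets satisfies $\mathbb E\nu\le C\rho M$.

Let $\Pi(x)$ be the orthogonal projection of $\mathbb R^n$ onto the orthogonal complement of $\{Y^\top a_k:k\text{ near}\}$. Let $v_1,\dots,v_n$ be the columns of $Y\Pi$. These measurable vector fields are parallel to every near facet. For every other facet, $\sum_a(a_k^\top v_a)^2\le\|Y^\top a_k\|^2$. With $H=D_S^{-1}$, (A1) and (7) give

$$\mathbb E\sum_a\|v_a\|_H^2\le2n+\sum_k\mathbb E\Big[\frac{\|Y^\top a_k\|^2}{s_k^2}\mathbf 1_{\{s_k>\rho\sqrt{\alpha_k}\}}\Big]\le2n+\frac{CM}\rho.$$

Terms with $\alpha_k=0$ vanish. On the other hand, $\mathrm{Id}-\Pi$ has rank at most $\nu$, so

$$\mathbb E\sum_av_a^\top\nabla f_a=\mathbb E\operatorname{Tr}(Y^\top Y\Pi)\ge\mathbb E\operatorname{Tr}G-\mathbb E\big[\sqrt\nu\,\|G\|\big]\ge\frac n4-Cn\sqrt{\frac{\rho M}\ell}.$$

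Choose $\rho=c\ell/M$ with $c$ small, or any $\rho$ if $M=0$. The last expression is then at least $n/8$. By Cauchy–Schwarz,

$$\frac{n^2}{64}\le\Big(\sum_a\Gamma(f_a)\Big)\,\mathbb E\sum_a\|v_a\|_H^2\le n\gamma_n\Big(2n+\frac{Cmn\beta_\ell}\ell\Big).$$

This proves (6). Each value of $\ell$ arises from at most $20\ell$ values of $n$. By (F2),

$$\operatorname{Tr}(\mathcal I\Gamma^{-1})\le3\sum_n\gamma_n^{-1}\le Cr+Cm\sum_\ell\beta_\ell\le C(d^2+m^2).$$

Proposition 5.1 gives the bound on $\mathcal R$. ∎

## Appendix F. Proof of Theorem 5.2

**Concentration.** Let $X\succeq0$ be a random $r\times r$ matrix with $\mathbb EX=\mathrm{Id}$. Suppose that $\|u^\top Xu\|_{L^q}\le Cq^4$ for all unit vectors $u$ and all $q\ge1$. We claim that an average of $n\ge Cr\log^5(r/\delta)$ independent copies has spectrum in $[3/4,5/4]$ with probability at least $1-\delta/2$.

Since $\|\operatorname{Tr}X\|_{L^q}\le Cq^4r$, we have $\mathbb P(\operatorname{Tr}X>B)\le\delta/(4n)$ for $B=Cr\log^4(4n/\delta)$. By Cauchy–Schwarz, replacing $X$ with $X\mathbf 1_{\{\operatorname{Tr}X\le B\}}$ changes its mean by at most $Cn^{-1/2}\le1/10$ in operator norm. The matrix Chernoff inequality [28] bounds the probability that the truncated average deviates from its mean by more than $1/10$ by $2re^{-cn/B}\le\delta/4$. This proves the claim.

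By (F1), the claim applies to $\hat{\mathcal I}$ after normalising by $\mathcal I$. By Lemma A.4, conditionally on the first block, it applies to $\hat\Gamma$ after normalising by $\Gamma$. Hence the event

$$\mathcal E=\big\{\tfrac34\mathcal I\preceq\hat{\mathcal I}\preceq\tfrac54\mathcal I,\quad\tfrac34\Gamma\preceq\hat\Gamma\preceq\tfrac54\Gamma\big\}$$

has probability at least $1-\delta$. Its first condition implies (A1).

**The iteration.** Fix a first block satisfying that condition, and use parameter coordinates in which $\Gamma=\mathrm{Id}$. Put $\Delta_i=\theta_i-\theta^*$. Proposition 5.1 gives $\mathbb E[\|\Delta_0\|^2\mathbf 1_{\mathcal E}]\le Cr/N$.

Now condition also on a second block for which $\mathcal E$ holds. Let $\Gamma^{(i)}$ be the Hessian of $\hat{\mathcal L}^{(i)}$, and let $\xi^{(i)}$ be the average of $Lt$ on the same block. Then

$$\Delta_i=(\mathrm{Id}-\hat\Gamma^{-1})\Delta_{i-1}-\hat\Gamma^{-1}\zeta_i,\qquad\zeta_i=(\Gamma^{(i)}-\mathrm{Id})\Delta_{i-1}+\xi^{(i)},$$

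and $\|\mathrm{Id}-\hat\Gamma^{-1}\|_{\rm op}\le1/3$. Lemma A.4 with $q=4$ gives $\mathbb E(\nabla f^\top D\nabla g)^2\le C\,\Gamma(f)\Gamma(g)$ for $f,g\in\mathcal Q$. Together with Proposition 5.1, this shows that, given the past, $\zeta_i$ is centred with covariance at most $C(1+\|\Delta_{i-1}\|^2)\,\mathrm{Id}/N_i$.

Put $\sigma_i=\|\mathbb E\Delta_i\Delta_i^\top\|_{\rm op}$. We have $N_i\ge2^{i-T}N/8$, and $N_i\ge N/(8T)$ is a large multiple of $r$. Therefore

$$\sigma_i\le\frac{\sigma_{i-1}}9+\frac{C(1+r\sigma_{i-1})}{N_i}\le\frac{\sigma_{i-1}}4+\frac{C\,2^{T-i}}N.$$

It follows that $\sigma_T\le\|\Delta_0\|^2/r+C/N$. Moreover, $\mathbb E\|\Delta_T\|_{\mathcal I}^2\le\sigma_T\operatorname{Tr}(\mathcal I\Gamma^{-1})$.

Projection onto a convex set containing $\theta^*$ does not increase the $\hat{\mathcal I}$-distance to $\theta^*$. So $\|\tilde\theta-\theta^*\|_{\mathcal I}^2\le\frac53\|\Delta_T\|_{\mathcal I}^2$. Averaging over the first two blocks and applying Theorem 5.1 proves the first assertion.

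**Passing to the divergence.** Let $f$ be the centred quadratic corresponding to $\tilde\theta-\theta^*$, which we may assume non-zero. Put $\Psi(s)=\log\mathbb Ee^{sf}$. For $0\le s<1$, the density proportional to $pe^{sf}$ is a truncated Gaussian. Applying (F1) to it gives $|\Psi'''|\le C(\Psi'')^{3/2}$. Thus $(\Psi'')^{-1/2}$ is Lipschitz with a universal constant.

If $\operatorname{Var}f\le c$, it follows that $\Psi''\le4\operatorname{Var}f$ on $[0,1)$. Since $\Psi(0)=\Psi'(0)=0$, Fatou's lemma shows that $p_{\tilde\theta}$ is normalisable and

$$\mathrm{KL}(p\,\|\,p_{\tilde\theta})=\Psi(1)\le2\|\tilde\theta-\theta^*\|_{\mathcal I}^2.$$

Take $\delta=1/20$ and apply Markov's inequality to the first assertion. ∎

## Appendix G. Proof of Proposition 6.1

**(a)** Let $P$ be the orthogonal projection of $L^2(p)$ onto the $r$-dimensional space $L\mathcal Q$. By (1), $\mathbb E(Pf)^2$ is the quadratic form of $\Gamma\Sigma^{-1}\Gamma=V^{-1}$ at $f\in\mathcal Q$. Hence

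$$r\,\mathcal R\ge\frac{\operatorname{Var}f}{\mathbb E(Pf)^2}.\tag{8}$$

Use orthonormal coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $e$ is the $z$-direction and the given hyperplane is $\{z=0\}$. Take

$$p\propto\exp\big(-\|y\|^2/2-z^2/(2\sigma^2)\big)\mathbf 1_\Omega,\qquad\zeta=z/\sigma.$$

As $\sigma\to0$, the pair $(y,\zeta)$ converges in law, with all moments, to an independent pair. In the limit, $\zeta$ is standard normal and $y$ has positive density on the slice $\Omega\cap\{z=0\}$.

By hypothesis, some component $b_i$ of $b(y)=D_{yz}(y,0)/D_{zz}(y,0)$ is non-constant. So $b_i$ and $y_ib_i$ are not both affine. Choose $f_0\in\{y_i,\ y_i^2/2\}$ such that $b^\top\nabla f_0$ is not affine.

Extend $D$ to a Lipschitz field on $\mathbb R^d$. Up to errors bounded by a constant times $\sigma(1+|\zeta|^3)$, and with $D_{zz}$ evaluated at $(y,0)$,

$$\sigma L\Big(\frac{z^2}{2\sigma}\Big)=(1-\zeta^2)D_{zz},\quad\sigma Lz=-\zeta D_{zz},\quad\sigma L(zy_j)=-\zeta y_jD_{zz},\quad\sigma Lf_0=-\zeta D_{yz}^\top\nabla f_0.$$

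Under the limiting law, these $d+2$ functions are linearly independent and orthogonal to every function of $y$. Let $\mathcal S_\sigma\subset L\mathcal Q$ be the span of the left sides. Its orthogonal complement in $L\mathcal Q$ has dimension $r-d-2$.

The centred quadratics in $y$ form a space of dimension $r-d-1$. So one of them, $f_\sigma$, has unit variance and is orthogonal to that complement. Its coefficients stay bounded as $\sigma\to0$, and hence its projection onto $\mathcal S_\sigma$ tends to zero. Thus $\mathbb E(Pf_\sigma)^2\to0$, and (8) gives $\mathcal R\to\infty$.

**(b)** The ratio $\mathcal R$ extends continuously to $\theta^*=0$, so it suffices to treat the uniform density. Let $w=\min_i(1-|x_i|)$, which satisfies $\mathbb Ew^2\le2/d^2$. The functions $x_i$, $x_i^2-1/3$ and $x_ix_j$ ($i<j$) are orthogonal for both the variance and the form $\mathbb E\|\nabla f\|^2$. This gives $\mathbb E\|\nabla f\|^2\le C\operatorname{Var}f$ on $\mathcal Q$. By Cauchy–Schwarz and (F1), $\Gamma\preceq(C/d)\,\mathcal I$.

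The functions $3x_ix_j$ are orthonormal for $\mathcal I$, so Lemma A.1 gives

$$r\,\mathcal R\ge cd^2\operatorname{Tr}(\mathcal I^{-1}\Sigma)\ge cd^2\sum_{i<j}\mathbb E\big(L(x_ix_j)\big)^2.$$

Here $L(x_ix_j)=\nabla w^\top\nabla(x_ix_j)$. The last sum therefore equals

$$\mathbb E\big[\|x\|^2-\max_ix_i^2\big]=\frac d3-\frac d{d+2}\ge\frac d{12}.$$

Dividing by $r$ gives $\mathcal R\ge cd$. ∎
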